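# Escape to Infinity in Centralized and Distributed Online Nesterov Dynamics: Exact Rates and the Role of Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the Online Continuous-Time Nesterov Accelerated Gradient method (OCT-NAG) of Sun and Hu can run away when the convex cost changes at a bounded rate $\nu$ and all minimizers stay in a ball of radius $R$. On the line it cannot. In every higher dimension it can, and we determine the worst-case escape rate with its leading constant. For the basic scaling with gain $\sigma$, the law is $\|x(t)\|^2\sim 2R\sqrt{\nu\sigma}\,t$. Momentum can cause escape even when the minimizer never moves, and we find the exact threshold for this. With a gain of order $t^p$, the tracking error vanishes on the line for every $p>0$, whereas in higher dimensions this is guaranteed if and only if $p>2$. Escape also governs the static regret of the distributed method. That regret is bounded on the line, but it can exceed any prescribed function of the horizon in dimension three. Under polynomial gradient growth we find its exact exponent, which improves the published $O(\sqrt T)$ rate.

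## I. Introduction

Many problems in control and learning require following the minimizer of a cost that changes with time, and momentum methods are natural candidates. Nesterov's method [1] has a continuous-time model [2], which belongs to a family of flows generated by the Bregman Lagrangian [3].

Sun and Hu [4] ran these flows on time-varying convex costs, with no projection and no global gradient bound. For scalar decisions they obtained constant static regret, and their simulations show the tracking error decaying when the gain grows linearly. For their distributed method (DOCT-NAG), in any dimension, they bounded the state only by $O(\sqrt t)$, although every minimizer is assumed bounded. They therefore added an assumption on gradient growth over balls of radius $O(\sqrt t)$.

Later pointwise guarantees without strong convexity also restrict the state. Kamijima, Marumo and Takeda [5] bound the function value gap on compact domains. They also show that it can diverge for the proximal gradient method if compactness is dropped, in a setting that places no bound on the minimizers. Madden, Becker and Dall'Anese [6] regularize the cost instead. They also show that the discrete heavy-ball method can diverge on abruptly alternating quadratics with a common minimizer.

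For online gradient descent on Lipschitz losses with a restoring gradient field, the iterate bounds in [7] are constant on the line and of order $\sqrt t$ in general. Boundedness of stochastic gradient iterates is studied in [8]. For a fixed cost with an unbounded solution set, weakly damped Nesterov trajectories can escape [9].

These results leave the following question open: *If all minimizers stay in a fixed ball and the cost changes at a bounded rate, can the online Nesterov state really escape? How fast, and with what effect on tracking and regret?*

Our contributions are as follows (see Table I).

(1) We find the exact worst-case escape rate of OCT-NAG for every scaling considered in [4]. Escape is impossible on the line and possible in the plane.

(2) We find the exact worst-case exponent of the pointwise tracking error in dimension $n\ge2$. The linearly growing gain of [4] makes the error vanish on the line, but permits errors of order $t^{1/4}$ in the plane.

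(3) We show that the $O(\sqrt t)$ state bound for DOCT-NAG is attained. The gradient growth assumption is unnecessary for $n=1$ and indispensable for $n\geq3$. Under it, we give a sharp regret exponent.

**Table I.** Results for gain $t^p$ and $e^{\beta_t}=t^m$. The bounds in the last column are attained (for the regret, when $n\ge3$ and $m+m_0\neq-1$).

| Quantity | $n=1$ | $n\ge2$ |
|---|---|---|
| State, $R>0$ | $O(1)$ | $t^\gamma$, where $\gamma=\min\{1,\frac12+\frac p4\}$ |
| State, $R=0$ | $O(1)$ | $(1+\int t^m dt)^{1/2}$ |
| Tracking error, $R>0$ | $O(t^{-p/2})$ | $t^{\gamma-p/2}$ |
| Distributed static regret | $O(1)$ | $1+\int t^{m+m_0}dt$, for gradient growth $t^{m_0}$ |

Section II collects preliminaries. Sections III and IV treat the centralized and distributed methods. Section V works out examples, and Section VI concludes.

## II. Notations and Preliminaries

**Notations:** The norm $\|\cdot\|$ is Euclidean, and $\omega(z)=\sqrt{1+\|z\|^2}$. Positive constants $c,C$ may change between lines and depend on the problem instance, but not on time. We write $a\asymp b$ if $cb\le a\le Cb$. Time integrals without limits run over $[T_0,T]$.

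**Regularized Maximum:** We use a standard smoothing of the maximum [10, Ch. I, §5]. Let $h_1,h_2,h_3$ be independent, with a smooth even density supported in $[-1,1]$. For $\eta>0$ set
$$M_\eta(s)=\mathbb E\max_j(s_j+\eta h_j).$$
This function is smooth in $(s,\eta)$, and convex and nondecreasing in $s$. The following properties are immediate.

- We have $\max_j s_j\le M_\eta\le\max_j s_j+\eta$ and $|\partial_\eta M_\eta|\le1$.
- The derivatives $\partial_jM_\eta$ sum to one, and $\partial_jM_\eta=0$ if $s_j\le\max_k s_k-2\eta$.
- If $s_j\ge s_k+2\eta$ for all $k\ne j$, then $M_\eta=s_j$.

## III. Online Continuous-Time Nesterov Accelerated Gradient

### A. Problem Formulation

Let $f_t:\mathbb R^n\to\mathbb R$ be convex, and jointly $C^1$ in $(t,x)$. OCT-NAG is
$$\ddot x+(e^{\alpha_t}-\dot\alpha_t)\dot x+e^{2\alpha_t+\beta_t}\nabla f_t(x)=0,\tag{1}$$
with the scaling
$$e^{\beta_t}=t^m,\qquad e^{\alpha_t+\beta_t}-\dot\beta_te^{\beta_t}=\sigma t^p,\qquad m<0,\ p\ge0,\ \sigma>0.\tag{2}$$
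The time shift $b_0$ of [4] is absorbed into $t$. Put
$$g=e^{\alpha_t+\beta_t}=\sigma t^p+mt^{m-1},\qquad \varepsilon=e^{-\alpha_t}=t^m/g,$$
and start at $T_0>0$ with $g(T_0)>0$. The function $g$ is increasing. With $u=\varepsilon\dot x$ and $y=x+u$, equation (1) becomes
$$\dot y=-g\nabla f_t(x).\tag{3}$$

We keep the assumptions of [4] and give names to their constants.

**Assumption 1.** The set $\arg\min f_t$ is nonempty and lies in $\{\|x\|\le R\}$, where $R\ge0$.

**Assumption 2.** The minimizers of $\int f_t\,dt$ exist and are bounded uniformly in $T>T_0$.

**Assumption 3.** On each bounded set, $f_t$ is bounded uniformly in $t$.

**Assumption 4.** $|\partial_tf_t(x)|\le\nu$ for all $t$ and $x$, where $\nu>0$.

An *instance* is such a cost together with a solution of (1). Write $f_t^*=\min f_t$, and define the tracking error $\Delta(t)=f_t(x(t))-f_t^*$. Finally, set
$$v=\sqrt{\nu g},\qquad \rho(T)^2=1+2\int(Rv+\nu t^m)\,dt.\tag{4}$$
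Note that $\varepsilon v\to0$.

### B. Bounds on the State

By Assumptions 1 and 3, we may add a constant to make $f_t\ge0$. We use the energy and anchor functions familiar from heavy-ball analysis [11]:
$$K=\frac{\|u\|^2}{2t^m}=\frac{\varepsilon\|\dot x\|^2}{2g},\qquad E=f_t(x)+K,\qquad Q_z=\frac{\|y-z\|^2-\|u\|^2}2.$$
For constant $z$, differentiation gives
$$\dot E=\partial_tf_t(x)-\chi\frac{\|\dot x\|^2}g,\qquad \chi=1+\frac{m\varepsilon}{2t}\to1,\tag{5}$$
$$\dot Q_z=-g\langle\nabla f_t(x),x-z\rangle+\varepsilon\|\dot x\|^2.\tag{6}$$
In particular $\dot E\le\nu+|m|E/t$, so solutions are global. Moreover,
$$E(T)+\int\|\dot x\|^2/g=O(T).$$

Since its solution set is nonempty and bounded, $f_{T_0}(x)\ge c\|x\|-C$. Also $f_{T_0}(x(t))\le E+\nu t$. Separately, (6) gives $\dot Q_0\le gf_t(0)+t^m\|\dot x\|^2/g$, while $\|u\|^2=2t^mK=O(t)$. These two observations yield
$$\|x(t)\|=O(t)\quad\text{and}\quad\|x(t)\|=O(t^{(p+1)/2}).\tag{7}$$

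The next lemma converts a state bound into an error bound. It freezes a comparator over a short window, as in [5].

**Lemma 1.** *If $\|x(t)\|=O(t^\gamma)$ with $0\le\gamma\le(p+1)/2$, then $\mathcal E:=\Delta+K=O(t^{\gamma-p/2})$.*

*Proof.* The function $f_t^*$ is $\nu$-Lipschitz. So (5) gives, for large $t<t'$,
$$\mathcal E(t')+\int_t^{t'}K/\varepsilon\le\mathcal E(t)+2\nu(t'-t).\tag{8}$$
Suppose $\mathcal E=O(t^k)$ with $k\ge\gamma-p/2$. This holds for $k=1$. Take
$$\tau=T^{\gamma-p/2}\le\sqrt T,\qquad I=[T-\tau,T],\qquad z\in\arg\min f_T.$$
By (8), $\int_IK=O(T^{m-p+k})$. On $I$ we have $f_t(z)\le f_t^*+2\nu\tau$ and $|Q_z|=O(T^{2\gamma}+T^{m+k})$. Convexity and (6) give
$$g\Delta\le-\dot Q_z+2\nu\tau g+2gK.$$
Hence $\int_I\mathcal E=O(\tau^2+T^{m+k-p})$. Using (8) again,
$$\mathcal E(T)\le\frac1\tau\int_I\mathcal E+2\nu\tau=O(\tau+T^{k+m}).$$
Thus $k$ can be replaced by $\max\{\gamma-p/2,\,k+m\}$. Since $m<0$, finitely many repetitions finish the proof. ∎

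By (7) and Lemma 1, $E=O(\sqrt t)$ and $\|u\|^2=O(t^{m+1/2})$. Let $w=v$ or $w=t^m$, so that $|\dot w|=O(w/t)$. Multiplying (5) by $w$ and integrating by parts gives
$$\int w\frac{\|\dot x\|^2}g\le(\nu+o(1))\int w+C.\tag{9}$$

*1) The line.* Let $n=1$. If $|y|>R+|u|$, then $y$, $x$ and $f_t'(x)$ have the same sign, so $|y|$ decreases. Therefore
$$|y(t)|\le\max\Big\{|y(T_0)|,\ R+\sup_{s\le t}|u(s)|\Big\}.$$
If $|x|=O(t^\gamma)$ as in Lemma 1, then $|u|^2=O(t^{m+\gamma})$. Hence $|x|=O(t^{\max\{0,(\gamma+m)/2\}})$. Starting from (7) and iterating shows that $x$ is bounded.

*2) A fixed minimizer.* If $R=0$, then $\langle\nabla f_t(x),x\rangle\ge0$. By (6) and (9),
$$Q_0(T)\le(\nu+o(1))\int t^m+C.$$
Now $\|y\|^2=2Q_0+\|u\|^2$ and $\|u\|^2=O(t^{m+1/2})$. So $x$ is bounded for $m<-1$, and $\limsup\|x\|/\rho\le1$ for $m\ge-1$.

*3) Moving minimizers.* Let $R>0$ and fix $\delta>0$. Choose knots with $\int_{t_j}^{t_{j+1}}v=\delta$. Let $z(t)$ interpolate minimizers of the $f_{t_j}$, linearly in the variable $\int v$. Then $\|z\|\le R$ and $\|\dot z\|\le2Rv/\delta$. For large $t\in[t_j,t_{j+1}]$, convexity gives
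$$f_t(z(t))-f_t^*\le2\nu(t_{j+1}-t_j)\le4\nu\delta/v.$$
It follows that $-g\langle\nabla f_t(x),x-z\rangle\le4\delta v$. By (3), (6) and $\varepsilon v\to0$,
$$\begin{aligned}\frac d{dt}\big(Q_0-\langle u,z\rangle\big)&\le4\delta v+R\Big(1+\frac{2\varepsilon v}\delta\Big)\|\dot x\|+\varepsilon\|\dot x\|^2\\&\le4\delta v+\Big(\frac R2+o(1)\Big)\Big(v+\frac{\|\dot x\|^2}v\Big).\end{aligned}$$
Inequality (9) with $w=v$ says that $\int\|\dot x\|^2/v\le(1+o(1))\int v$. Since $\|u\|^2=o(t)$, we get $\|x(T)\|^2\le(2R+8\delta+o(1))\int v$. Letting $\delta\to0$ proves $\limsup\|x\|/\rho\le1$.

### C. Design of Escaping Trajectories

A point that always moves perpendicularly to a turning tangent of a circle traces an outward spiral, the involute. Turning lines are also a familiar adversary in convex body chasing [12]. Our task is to produce such motion from (1) with a cost that changes slowly *everywhere* and satisfies all four assumptions.

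Let $\theta,r,D$ be smooth positive functions of large $t$, with $\dot\theta>0$. In the constructions, primes denote $d/d\theta$. Put
$$\hat e=(\cos\theta,\sin\theta),\qquad y=r'\hat e-r\hat e',\qquad a=\frac{(r+r'')\dot\theta}g,\qquad P=\varepsilon ga.$$
Then $\dot y=ga\hat e$. We impose the following conditions for large $t$.

- **(H1)** $a\ge t^{-C}$, $\ t\dot\theta\ge c$, $\ \varepsilon\dot\theta\to0$, $\ |\dot a|\le Ca\dot\theta$, and $|\ddot\theta|\le C\dot\theta^2$.
- **(H2)** $\limsup r'/(R+P)<1$.
- **(H3)** $D\to\infty$, $\ \limsup\|y\|/D<1$, and $\limsup D(|\dot a|+a\dot\theta)<\nu$. Both $a$ and $\dot D$ are bounded, and at least one of them tends to zero.

**Lemma 2.** *Under (H1)–(H3) there is a planar instance whose cost is $C^\infty$, has a unique minimizer at each time, and has uniformly bounded gradients. For large $t$,*
$$\|x-y\|\le2P\to0,\qquad \Delta\ge a(R-r')-2e^{-t}.$$
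*If $R>0$, then also $f_t(x)-f_t(0)=\langle\nabla f_t(x),x\rangle$ for large $t$. The lemma remains true if $\varepsilon$ and $g$ are both halved.*

*Proof.* **Trajectory.** Choose $\delta\in(0,1/2)$ with $r'\le(1-2\delta)(R+P)$ for large $t$. From a large time on, solve $\varepsilon\dot x+x=y$, starting with $u=y-x=P\hat e$. The difference $\tilde u=u-P\hat e$ satisfies
$$\dot{\tilde u}=-\tilde u/\varepsilon-\tfrac d{dt}(P\hat e).$$
By (H1), both $|\dot P|$ and $\|\frac d{dt}(P\hat e)\|$ are $O(P\dot\theta)=o(P/\varepsilon)$. Thus $\|\tilde u\|-\delta P$ has negative derivative whenever it vanishes, and $\|\tilde u\|\le\delta P$ persists. Consequently
$$R-\langle\hat e,x\rangle\ge R-r'+(1-\delta)P\ge\delta(R+P).\tag{10}$$

**Cost.** By (H3), there are $\delta_1,\kappa>0$ such that
$$(1+\delta_1)\limsup D(|\dot a|+a\dot\theta)<\nu,$$
$$\frac{\kappa\delta_1}{1+\delta_1}>\limsup a,\qquad \kappa\limsup|\dot D|<\nu.$$
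With $\eta=e^{-t}$, define $f_t=M_\eta(\ell_t,q_t,W_t)$, where
$$\ell_t(z)=a(R-\langle\hat e,z\rangle)-\eta,\qquad q_t(z)=\eta\,\omega(z-R\hat e),\qquad W_t(z)=\kappa(\omega(z)-D).$$
This cost is smooth, convex and uniformly Lipschitz. It satisfies $0<f_t(z)\le C(1+\|z\|)$, which gives Assumption 3.

At $z=R\hat e$ we have $\ell_t=-\eta$, $q_t=\eta$ and $W_t\le-\eta$. Hence $f_t(R\hat e)=\eta$. Since $f_t\ge q_t$, this point is the unique minimizer, which gives Assumption 1.

At $z=x(t)$, inequality (10) gives $\ell_t\ge t^{-C}$. There $q_t=O(te^{-t})$ and $W_t<0$. So $f_t=\ell_t$ near $x(t)$, and $\nabla f_t(x)=-a\hat e$. This verifies (3), and (10) gives the bound on $\Delta$. If $R>0$, then likewise $f_t(0)=\ell_t(0)$, which gives the stated identity.

**Assumption 4.** The derivative $\partial_tf_t$ is a convex combination of the time derivatives of the three pieces, up to an error of at most $\eta$. For $\|z\|\ge(1+\delta_1)D$,
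$$W_t(z)\ge\frac{\kappa\delta_1}{1+\delta_1}\|z\|>\max\{\ell_t(z),q_t(z)\}+2\eta,$$
so only $W_t$ contributes. Everywhere, $|\partial_tW_t|=\kappa|\dot D|$. For $\|z\|\le(1+\delta_1)D$,
$$|\partial_t\ell_t|\le(|\dot a|+a\dot\theta)\big(R+(1+\delta_1)D\big)+\eta.$$
In that region $\partial_tq_t\to0$ uniformly, because $D$ and $\dot\theta$ grow at most polynomially. The choice of $\delta_1$ and $\kappa$ now gives $|\partial_tf_t|\le\nu$.

**Initial times.** The preceding statements hold for $t\ge t_1$, for some $t_1$. Replace $f_t$ by $f_{\phi(t)}$, where $\phi\ge t_1$ is smooth, $0\le\dot\phi\le1$, and $\phi(t)=t$ for $t\ge t_2:=t_1+1$. Continue the solution backwards from $t_2$ to $T_0$. This is possible because the gradients are bounded.

**Assumption 2.** For $t\ge t_2$ we have $f_t(0)\le Ca$. Since $f_t\geq(\ell_t+q_t)/2$, we also have
$$f_t(z)\ge\tfrac a2\max\{0,-\langle\hat e,z\rangle\}.$$
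By (H1), $\log(a/\dot\theta)$ is Lipschitz in $\theta$. Hence, on any time interval $J\subset[t_2,\infty)$ over which $\theta$ increases by between $2\pi$ and $4\pi$,
$$\int_Jf_t(z)\,dt\ge c\|z\|\int_Ja\,dt.$$
Subdivision extends this to all longer intervals.

Let $t_3$ be the time one full turn after $t_2$. For $T\ge t_3$, put $A_T=\int_{t_2}^Ta$. Then $\int f_t(z)\ge c\|z\|A_T$ and $\int f_t(0)\le CA_T$, which bounds the offline minimizers. For $T\le t_3$, use $f_t(z)\ge\kappa\|z\|-C$ and $f_t(0)\le C$.

Halving $\varepsilon$ and $g$ changes only constants in this proof. ∎

Every example extends to higher dimensions: add $\omega$ of the remaining coordinates to the cost, and start those coordinates at rest at zero.

### D. Escape Rate

If $R>0$ and $p\le2$, or if $R=0$ and $m\ge-1$, let $\bar\rho=\rho$. If $R>0$ and $p>2$, let $\bar\rho$ be any positive multiple of $t$. For $0<\lambda<1$, take
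$$r=\lambda^2\bar\rho,\qquad \dot\theta=\frac v{\lambda\bar\rho},\qquad D=\lambda\bar\rho.$$
In all these cases $\bar\rho\to\infty$ and $\bar\rho=O(\min\{t,t^{1/2+p/4}\})$. Therefore $t\dot\theta\to\infty$ and $\varepsilon\dot\theta\to0$.

The $k$-th time derivatives of $v$ and $\bar\rho$ are $O(v/t^k)$ and $O(\bar\rho/t^k)$. It follows that $r',r'',r'''=o(r)$, and
$$a\sim\lambda v/g,\qquad \dot a=o(a\dot\theta),\qquad Da\dot\theta\to\lambda\nu,\qquad \|y\|/D\to\lambda.$$
Both $a$ and $\dot D$ are bounded. Moreover, $\dot D\to0$ if $p=0$, and $a\to0$ if $p>0$. Thus (H1) and (H3) hold.

For (H2), note that $r'=\lambda^3\bar\rho\dot{\bar\rho}/v$. If $\bar\rho=\rho$, then $r'=\lambda^3(R+\varepsilon v)$ by (4), while $P\sim\lambda\varepsilon v$. In the remaining case $r'\to0$ and $R>0$. So Lemma 2 gives an instance with $\|x\|\sim\lambda^2\bar\rho$.

Together with Section III-B, this proves the following theorem.

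**Theorem 1.** *Consider (1)–(2) under Assumptions 1–4.*

*(a) If $n=1$, or if $R=0$ and $m<-1$, every trajectory is bounded.*

*(b) Let $n\ge2$. Suppose that $R>0$ and $p\le2$, or that $R=0$ and $m\ge-1$. Then $\rho(t)\to\infty$, and every instance satisfies*
$$\limsup_{t\to\infty}\frac{\|x(t)\|}{\rho(t)}\le1.$$
*Every number in $(0,1)$ is the limit of this ratio for some instance.*

*(c) Let $n\ge2$, $R>0$ and $p>2$. Then $\|x(t)\|=O(t)$. Every positive number is the limit of $\|x(t)\|/t$ for some instance.*

**Remark 1.** The two terms in (4) describe different mechanisms. The term $Rv$ comes from the motion of the minimizer. The term $\nu t^m=\varepsilon v^2$ is centrifugal, and acts even when the minimizer is fixed. In that case gradient flow never moves away from the minimizer, but OCT-NAG can escape for $n\ge2$ exactly when $m\ge-1$. Thus the condition $m<-1$, used in [4] to bound a regret integral, is also a sharp stability threshold.

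### E. Tracking Error

Let $R>0$ and $\gamma=\min\{1,\frac12+\frac p4\}$. Theorem 1 and Lemma 1 give $\Delta=O(t^{-p/2})$ for $n=1$, and $\Delta=O(t^{\gamma-p/2})$ for $n\ge2$. To attain the second bound, we interrupt the spiral with occasional inward falls.

Let $S$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put
$$h(\theta)=\theta-\delta\sum_{k\ge1}2^kS(\theta-2^k).$$
For small $\delta>0$ and large $\theta$,
$$\theta/2\le h\le\theta,\qquad h'\le1,\qquad |h'|,|h''|\le\theta/4,\qquad |h'''|\le C\theta.$$
By the mean value theorem, $h'(\theta_k)=1-\delta2^k$ at some $\theta_k\in(2^k,2^k+1)$.

Set $j=\gamma/(1+p/2-\gamma)\in(0,1]$. For small $\mu>0$, take
$$\theta=t^{\gamma/j},\qquad r=\mu h^j,\qquad D=2\mu t^\gamma.$$
Then $\mu t^\gamma/2\le r\le\mu t^\gamma$, and
$$r'\le\mu,\qquad |r'|\le r/2,\qquad |r''|\le3r/4,\qquad |r'''|\le Cr.$$
Also $\dot\theta\asymp t^{p/2-\gamma}$, $a\asymp\mu t^{-p/2}$, and $D(|\dot a|+a\dot\theta)\le C\mu^2$, with constants independent of $\mu$. Thus (H1)–(H3) hold for small $\mu$.

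At $\theta=\theta_k$ with $k$ large, $r'\le-cr$. There Lemma 2 gives $\Delta\ge c\,t^{\gamma-p/2}$. We obtain the following result.

**Theorem 2.** *Let Assumptions 1–4 hold with $R>0$. For $n=1$, we have $\Delta(t)=O(t^{-p/2})$. For $n\ge2$,*
$$\Delta(t)=\begin{cases}O(t^{(2-p)/4}),&0\le p\le2,\\ O(t^{(2-p)/2}),&p\ge2,\end{cases}$$
*and for every scaling (2) some instance attains this order along a sequence of times tending to infinity. In particular, for $n\ge2$, the error tends to zero on all instances if and only if $p>2$.*

**Remark 2.** Theorem 2 proves the decay observed in [4] for $p=1$, and shows that the guarantee is special to the line. A global gradient bound would not rescue it, since our examples satisfy one.

## IV. Distributed Online Continuous-Time Nesterov Accelerated Gradient

### A. Problem Formulation and Regret

Consider $N\ge2$ agents on a connected undirected graph with Laplacian $L$. Agent $i$ has a convex cost $f_{i,t}$ on $\mathbb R^n$, jointly $C^1$ in time and space. Write $F_t(\mathbf x)=\sum_if_{i,t}(\mathbf x_i)$ and $\tilde L=L\otimes I_n$. DOCT-NAG is
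$$\ddot{\mathbf x}+(2e^{\alpha_t}-\dot\alpha_t)\dot{\mathbf x}+e^{2\alpha_t+\beta_t}\nabla F_t(\mathbf x)+k_1e^{2\alpha_t}\tilde L\mathbf x=0.\tag{11}$$
As in [4], we take $k_1>0$, and use (2) with $p=0$ and $m<-1$. The static regret is
$$\mathcal R(T)=\int\frac1N\sum_{i,j}f_{i,t}(\mathbf x_j)\,dt-\min_z\int\sum_if_{i,t}(z)\,dt.$$

The next two assumptions restate Assumptions 5–9 and Assumption 10 of [4], respectively.

**Assumption 5.** The minimizers of each $f_{i,t}$, of $\sum_if_{i,t}$, and of $\int\sum_if_{i,t}\,dt$ exist and are uniformly bounded. Each $f_{i,t}$ satisfies Assumption 3, and $|\partial_tF_t|$ is uniformly bounded.

**Assumption 6.** There is $m_0\ge0$ such that, for each $A>0$ and each $i$,
$$\sup_{\|z\|\le A\sqrt t}\|\nabla f_{i,t}(z)\|=O(t^{m_0}).$$

In this section we redefine $\varepsilon=e^{-\alpha_t}/2$ and $g=e^{\alpha_t+\beta_t}/2$. With $\mathbf u=\varepsilon\dot{\mathbf x}$ and $\mathbf y=\mathbf x+\mathbf u$, equation (11) reads
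$$\dot{\mathbf y}=-g\nabla F_t(\mathbf x)-\frac{k_1}{4\varepsilon}\tilde L\mathbf x.$$

### B. Static Regret

Let Assumption 5 hold, and normalize $F_t\ge0$. The function
$$H=t^mF_t(\mathbf x)+\tfrac{k_1}2\mathbf x^T\tilde L\mathbf x+2\|\mathbf u\|^2$$
satisfies $\dot H\le Ct^m-4\varepsilon\|\dot{\mathbf x}\|^2$. Since $m<-1$, the quantities $\mathbf u$, $\mathbf x_i-\mathbf x_j$ and $\int\varepsilon\|\dot{\mathbf x}\|^2$ are bounded. For a consensus vector $\mathbf z$, we then have $Q_{\mathbf z}\ge-C$ and
$$\dot Q_{\mathbf z}\le-g\langle\nabla F_t(\mathbf x),\mathbf x-\mathbf z\rangle+\varepsilon\|\dot{\mathbf x}\|^2.\tag{12}$$

First let $\mathbf z$ consist of copies of the offline minimizer for horizon $T$. By (12), every partial integral of $g(F_t(\mathbf x)-F_t(\mathbf z))$ is at most $C$. Since $1/g$ is positive and decreasing, integration by parts gives
$$\int\big(F_t(\mathbf x)-F_t(\mathbf z)\big)\,dt\le C.\tag{13}$$

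Next, apply convexity at the unit vector in the direction of $\nabla F_t(\mathbf x)$. This gives $\|\nabla F_t(\mathbf x)\|\le\langle\nabla F_t(\mathbf x),\mathbf x\rangle+C$. Inequality (12) with $\mathbf z=0$ therefore yields
$$\|\mathbf x(T)\|^2+\int\|\nabla F_t(\mathbf x)\|\,dt=O(T).\tag{14}$$
So the gradients that drive the agents are bounded on average, even during escape.

Let $\Pi$ be the orthogonal projection onto $(\ker\tilde L)^\perp$, and let $\xi=\Pi\mathbf x$. In the clock $ds=e^{\alpha_t}dt$,
$$\xi_{ss}+2\xi_s+k_1\tilde L\xi=-t^m\Pi\nabla F_t(\mathbf x).\tag{15}$$
The homogeneous system has constant coefficients and is exponentially stable on $(\ker\tilde L)^\perp$. The square root $U$ of a quadratic Lyapunov function thus satisfies $\|\xi\|\le CU$ and, almost everywhere,
$$e^{-\alpha_t}\dot U\le-cU+Ct^m\|\nabla F_t(\mathbf x)\|.$$
Multiply by $t^{m_0}$ and integrate by parts. Since $\frac d{dt}(t^{m_0}e^{-\alpha_t})=o(t^{m_0})$, we obtain
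$$\int t^{m_0}\|\xi\|\le C+C\int t^{m+m_0}\|\nabla F_t(\mathbf x)\|\le C+C\int t^{m+m_0}.\tag{16}$$
The last step applies (14) on dyadic intervals.

Under Assumption 6, convexity and (14) give
$$f_{i,t}(\mathbf x_j)-f_{i,t}(\mathbf x_i)\le\|\nabla f_{i,t}(\mathbf x_j)\|\,\|\mathbf x_j-\mathbf x_i\|\le Ct^{m_0}\|\xi\|.$$
Combining this with (13) and (16) bounds the regret.

Finally, let $n=1$, and let $\bar y$ be the mean of the entries of $\mathbf y$. Then $|\mathbf x_i-\bar y|\le C$ and
$$\dot{\bar y}=-\frac gN\sum_if_{i,t}'(\mathbf x_i).$$
When $|\bar y|$ is large, every term in the sum has the sign of $\bar y$. Hence $\mathbf x$ is bounded. By convexity and Assumption 3, the gradients are uniformly bounded on bounded sets. The preceding argument therefore applies with $m_0=0$, without Assumption 6. This establishes the following theorem.

**Theorem 3.** *Let Assumption 5 hold for (11).*

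*(a) If $n=1$, the state is bounded and $\mathcal R(T)\le C$.*

*(b) In any dimension, Assumption 6 implies*
$$\mathcal R(T)\le C+C\int_{T_0}^Tt^{m+m_0}\,dt.$$
*In particular, $\mathcal R(T)\le C$ if $m<-1-m_0$.*

**Remark 3.** Theorem 4 of [4] states an $O(\sqrt T)$ bound when also $m\le-2m_0$. Its derivation uses $(\int h)^2\le\int h^2$, where the Cauchy–Schwarz inequality requires a factor $T-T_0$. Theorem 3 does not use that step and gives a smaller order, because $1+m+m_0\le1+m/2<1/2$.

### C. Lower Bounds

Take $R=1$, $\theta=\sqrt t$ and $D=2\theta$. Any smooth $r$ with
$$2\le r\le2+\theta/2,\qquad |r'|,|r''|,|r'''|\le1/2\tag{17}$$
satisfies (H1)–(H3) for sufficiently large $\nu$. Give every agent the cost $f_t$ and the initial state from Lemma 2. The consensus term then vanishes, and all agents follow the same planar trajectory $x(t)$. The choice $r=2+\theta/2$ gives $\|x\|\sim\sqrt t/2$.

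To force large regret, we send the agents on increasingly distant excursions. On each one, agent 2 slightly crosses a steep barrier in the cost of agent 1. Agent 1 never crosses it, so the dynamics never feel the barrier.

*1) Excursions.* Fix a smooth function $\varphi$ supported in $[1,5]$, with its first three derivatives bounded by $1/2$. Let it be nondecreasing on $[1,2]$, equal to $\varphi_0\in(0,1/2]$ on $[2,4]$, and nonincreasing on $[4,5]$. Put
$$r=2+\sum_k\Theta_k\varphi(\theta/\Theta_k),\qquad \Theta_1\geq1,\quad\Theta_{k+1}\ge6\Theta_k.$$
This satisfies (17). Excursion $k$ ends at $T_k=25\Theta_k^2$, and has a plateau $J_k=[4\Theta_k^2,16\Theta_k^2]$.

Since $(\|y\|^2)'=2r'(r+r'')$, the value $\omega(y)$ is a constant $r_k\asymp\sqrt{T_k}$ on $J_k$. It is at most $r_k$ up to the start of the next excursion.

Having chosen $\Theta_k$, choose any slope $\Lambda_k>0$. Let $b_k(t)$ be smooth and equal to $r_k$ for $t\le T_k$. Require $0\le\dot b_k\le2^{-k}/\Lambda_k$, with equality on the right for large $t$. Then take $\Theta_{k+1}$ so large that $b_k(t)\ge3+\sqrt t$ for $t\ge\Theta_{k+1}^2$. This ensures
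$$\omega(y(t))\le b_k(t)\quad\text{for all }k,t.\tag{18}$$
By Lemma 2, there is $d$ such that $\|x-y\|\le dt^m$ for $t\ge t_2$.

*2) Disagreement.* Add a third coordinate $\zeta$, and prescribe
$$\zeta_1=-dt^m,\qquad \zeta_i=(d+1)t^m\quad(i\ge2).$$
By (11), the gradients needed to produce this motion are the entries of
$$\pi=-t^{-m}(\boldsymbol\zeta_{ss}+2\boldsymbol\zeta_s+k_1L\boldsymbol\zeta).$$
Both $\pi$ and $\dot\pi$ are bounded. Take $A\ge2\sup_{i,t}|\pi_i(t)|$, and define $\bar\zeta_i(t)$ by $A\omega'(\zeta_i-\bar\zeta_i)=\pi_i$. Then $\bar\zeta_i$ and its time derivative are bounded. The costs
$$f_t(z)+A\,\omega(\zeta-\bar\zeta_i(t))$$
satisfy Assumption 5 and generate the trajectories $\mathbf x_i=(x,\zeta_i)$.

*3) Barriers.* Choose smooth convex functions $\psi_k$ that vanish on $(-\infty,0]$. Require $0\le\psi_k'\le\Lambda_k$, and $\psi_k(s)\ge\Lambda_ks/2$ for $s\ge T_k^m$. Add to the cost of agent 1 the function
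$$\Psi_t(z,\zeta)=\sum_{k\ge k_0}\psi_k\big(\omega(z)+\zeta-b_k(t)\big).$$
On each bounded set only finitely many terms are nonzero, uniformly in $t$. So $\Psi_t$ is smooth, convex and nonnegative, and satisfies Assumption 3. Also $|\partial_t\Psi_t|\le\sum_k2^{-k}\le1$.

Take $k_0$ so large that $\Psi_t$ vanishes on a ball containing all minimizers in Assumption 5 and the trajectories up to time $t_2$. Assumption 5 is then preserved. By (18), $\omega(x)+\zeta_1\le b_k$ for $t\ge t_2$. Hence $\nabla\Psi_t(\mathbf x_1)=0$, and the trajectories are unchanged.

On $J_k$, however, $\omega(x)+\zeta_2-b_k\ge t^m$. Therefore
$$\int_{J_k}\Psi_t(\mathbf x_2)\,dt\ge c\Lambda_kT_k^{1+m}.$$

*4) Regret.* Comparing with the origin gives a lower bound on $\mathcal R(T_k)$. The terms $A\omega(\zeta-\bar\zeta_i)$ contribute at least $-C\int t^m\ge-C$. For the planar terms, Lemma 2 and (6) give
$$f_t(x)-f_t(0)\ge-\dot Q_0/g\qquad(t\ge t_2).$$
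Now $Q_0=O(t)$ and $\frac d{dt}(1/g)=O(t^{m-2})$. Also $Q_0(T_k)=O(1)$, because the excursion has ended. Integration by parts shows that these terms also contribute at least $-C$. Thus
$$\mathcal R(T_k)\ge c\Lambda_kT_k^{1+m}-C.\tag{19}$$

If $m+m_0>-1$, then $m_0>0$, and we take $\Lambda_k=T_k^{m_0}\asymp r_k^{2m_0}$. A geometric sum bounds $\|\nabla\Psi_t\|$ by $C(1+b)^{2m_0}$ on the ball of radius $b$, so Assumption 6 holds. Alternatively, given any positive function $\Gamma$, take $\Lambda_k=k(1+\Gamma(T_k))T_k^{-1-m}$. We arrive at the following theorem.

**Theorem 4.** *Fix any connected graph with $N\ge2$, any $k_1,\sigma>0$, and any $m<-1$. Each of the following occurs for some solution of (11) with smooth costs satisfying Assumption 5.*

*(a) For $n\ge2$: the state satisfies $\|\mathbf x(t)\|\asymp\sqrt t$ for large $t$.*

*(b) For $n\ge3$ and any $m_0>-1-m$: Assumption 6 holds and*
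$$\limsup_{T\to\infty}\mathcal R(T)/T^{1+m+m_0}>0.$$

*(c) For $n\ge3$ and any prescribed positive function $\Gamma$:*
$$\limsup_{T\to\infty}\mathcal R(T)/\Gamma(T)=\infty.$$

## V. Examples

We apply the theorems to the parameters $m=-2$, $\sigma=2$ used in the simulations of [4].

### A. OCT-NAG

With $p=1$, the scalar test cost $x^2+\sin t\sin x$ has tracking error $O(t^{-1/2})$ by Theorem 2. In the plane, the same algorithm on a cost obeying the same assumptions can have
$$\|x(t)\|^2\sim\lambda\,\tfrac43R\sqrt{2\nu}\;t^{3/2}$$
for any $\lambda\in(0,1)$. On another such cost its error reaches order $t^{1/4}$ at arbitrarily late times. Replacing $p=1$ by $p=3$ guarantees error $O(t^{-1/2})$ in every dimension.

### B. DOCT-NAG

The six-agent costs in [4] have linearly growing gradients, so $m_0=1/2$. Since $m+m_0=-3/2$, Theorem 3 gives bounded static regret. If gradients may grow cubically, then $m_0=3/2$, and the worst-case regret for $n\ge3$ has order $\sqrt T$. Any $m<-5/2$ makes it bounded again.

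## VI. Conclusions

Bounded minimizers and a bounded rate of change confine the online Nesterov state on the line, but not in the plane. We determined the worst-case escape rate and the resulting tracking threshold $p>2$. For the distributed method, we showed that the $\sqrt t$ growth of the state is real and obtained a sharp regret exponent.

Two cases of the distributed regret remain open. Our lower bounds use a third coordinate, so they do not cover $n=2$. They also do not match the logarithmic upper bound at $m+m_0=-1$.
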